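\documentclass{amsart}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\Paff}{\mathcal{P}^{\mathrm{aff}}}
\newcommand{\Dlip}{\mathcal{D}^{\mathrm{lip}}}
\newcommand{\Dmeas}{\mathcal{D}^{\mathrm{meas}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\bj}{\mathbf{j}}

\begin{document}

\begin{abstract}
Symbolic models of systems affected by disturbances can be built from a finite alphabet of disturbance signals chosen before the plant is known. At precision $\eps$, the spline alphabet of Borri, Pola and Di Benedetto has $\exp(\Theta(\eps^{-1}\log(1/\eps)))$ elements. We determine how small such an alphabet can be. Consider contracting plants of dimension at least two, with a fixed compact invariant set and derivatives uniformly bounded up to order $s$. For Lipschitz disturbances, the smallest alphabet that yields an alternating $\eps$--approximately bisimilar model of every such plant has log--cardinality of exact order $\eps^{-1/s}$. For plants affine in the disturbance the exact order is $\eps^{-1/(s+1)}$, and it becomes $\eps^{-1/s}$ if disturbances are only measurable. For general plants with $l$ measurable disturbance inputs it is $\eps^{-(l+1)/s}$ up to logarithmic factors, provided $s$ and the state dimension are at least $2l+2$. Thus, for general plants and Lipschitz disturbances, splines are optimal up to one logarithm in the exponent when $s=1$ and far from optimal when $s\geq2$. No finite smoothness gives alphabets of polynomial size.
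\end{abstract}

\title[Plant--independent disturbance alphabets]{Plant--independent disturbance alphabets of optimal size\\ for symbolic models of nonlinear control systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Introduction}

A symbolic model replaces a continuous plant with a finite transition system, on which controllers for logic specifications can be computed by fixed--point algorithms \cite{Tab09}. For incrementally stable plants \cite{Ang02}, such models can be made approximately bisimilar to the plant \cite{GP07,PGT08}. When disturbances act, the relevant equivalence is alternating approximate bisimulation. Pola and Tabuada \cite{PT09} proved that equivalent models still exist, with labels obtained from reachable sets of the plant. Borri, Pola and Di Benedetto \cite{BPD12} avoided reachable sets by labelling transitions with a finite family of splines. This family, which we call a \emph{disturbance alphabet}, depends on the precision and on a few bounds but not on the vector field. The model is obtained by simulating each letter. The price is that disturbances must be Lipschitz in time, and that the logarithm of the number of letters is of order $\eps^{-1}\log(1/\eps)$ at precision $\eps$ (Remark \ref{rem:splines}).

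Several works bear on the size of such families. Kolmogorov and Tikhomirov \cite{KT59} showed that a ball of Lipschitz functions has metric entropy of order $1/\eps$. Deshpande and How \cite{DH26} use this to obtain command sets of log--cardinality $O(1/\eps)$ for flat systems. These results cover signals or entire trajectories. A bisimulation observes only the state at the end of a sampling period, and it lets the matching letter depend on the plant, the state and the control. The entropy of the signal space therefore gives no lower bound on alphabets. Lower bounds are known for the number of states of abstractions of autonomous systems \cite{DG25} and for the number of sampled initial states in reachability analysis \cite{LTSM26}. On the constructive side, matching iterated integrals of the input underlies high--order numerical schemes \cite{GK01,GGB23} and cubature formulas \cite{LV04}. Ferrucci, Perr\'ee and Lyons \cite{FPL26} optimize the storage of a path as a list of such integrals for linear controlled equations. We know of no earlier result that determines the smallest size of a plant--independent alphabet.

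In this paper we determine this size for contracting plants of dimension $n\geq 2$, with a fixed compact invariant set and derivatives uniformly bounded up to order $s$. Let $N(\eps)$ be the least number of admissible disturbance signals that serve all plants of the class at precision $\eps$. The order of $\log N(\eps)$ as $\eps\to0$ is the following, where $l$ is the number of disturbance inputs.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|cc}
 & Lipschitz disturbances & measurable disturbances\\ \hline
plants affine in the disturbance & $\eps^{-1/(s+1)}$ & $\eps^{-1/s}$\\
general plants & $\eps^{-1/s}$ & $\eps^{-(l+1)/s}$
\end{tabular}
\end{center}
The lower right entry holds up to logarithmic factors and requires $s,n\geq 2l+2$. The other three hold up to constant factors, for every integer $s\geq1$. In the setting of \cite{BPD12} the conclusion is:

\bigskip
\textit{For Lipschitz disturbances and contracting $C^s$ plants of dimension at least two, $\exp(\Theta(\eps^{-1/s}))$ disturbance signals, chosen independently of the plant, are necessary and sufficient for alternating $\eps$--approximate bisimilarity.}
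\bigskip

The exact upper bounds come from rounding the running iterated integrals of the disturbance to a lattice in a nilpotent group. This costs a bounded number of bits per time step, whereas quantizing each step separately would lose a factor $\log(1/\eps)$. The lower bound for the last entry comes from a bank of oscillators that forces a worst--case disturbance to sweep its range very quickly.

Section \ref{sec2} fixes the classes of plants and signals. Section \ref{sec3} constructs small alphabets, and Section \ref{sec4} constructs plants that defeat smaller ones. Section \ref{sec5} derives the main theorem on symbolic models, and Section \ref{sec6} concludes.

\section{Preliminary definitions}\label{sec2}

\subsection{Notation}
We write $|\cdot|$ for the Euclidean norm, $\Vert\cdot\Vert$ for the infinity norm, $\mathbf e_k$ for the coordinate vectors and $\#B$ for the cardinality of $B$. The following \emph{data} are fixed throughout:
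\begin{itemize}
\item compact convex sets $X\subset\R^n$, $U\subset\R^m$ and $D\subset\R^l$, each containing the origin in its interior;
\item a sampling time $\tau>0$ and a rate bound $\kappa>0$;
\item numbers $0<\lambda<L$ and an integer $s\geq1$.
\end{itemize}
The symbols $c$ and $C$ denote positive constants that depend only on the data and may change from line to line. The same convention applies to $O(\cdot)$. We fix $r\in(0,1]$ with $[-r,r]^n\subseteq X$ and $[-r,r]^l\subseteq D$, and we set $D^+=D+[-1,1]^l$. The integer $J$ is a discretization parameter, always assumed larger than a suitable constant, and $h=\tau/J$, $t_j=jh$.

\subsection{Control systems and incremental stability}
A plant $\Sigma$ is a system $\dot x=f(x,u,d)$. During a sampling period the control is a constant $u\in U$. The disturbance belongs either to the set $\Dmeas$ of measurable functions $[0,\tau]\to D$, or to its subset
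\[
\Dlip=\{d:[0,\tau]\to D \ \mid\ \Vert d(t)-d(t')\Vert\leq\kappa|t-t'| \text{ for all } t,t'\}.
\]
The latter is the disturbance space of \cite{BPD12}. We write $\xi_{xud}(t)$ for the solution starting at $x$.

\begin{definition}
The class $\cP_s$ consists of the plants with $f\in C^s(\R^n\times\R^m\times\R^l;\R^n)$ and $f(0,0,0)=0$ such that:
\begin{itemize}
\item[(P1)] all partial derivatives of orders $1,\dots,s$ of the components of $f$ are bounded by $L$ on $\R^n\times U\times D^+$;
\item[(P2)] $(x-x')^{\top}(f(x,u,y)-f(x',u,y))\leq-\lambda|x-x'|^2$ for all $x,x'\in\R^n$, $u\in U$, $y\in D$;
\item[(P3)] $\xi_{xud}(t)\in X$ for all $x\in X$, $u\in U$, $d\in\Dmeas$, $t\in[0,\tau]$.
\end{itemize}
The subclass $\Paff_s$ consists of the plants with $f(x,u,y)=f_0(x,u)+\sum_{k=1}^l y_kf_k(x,u)$.
\end{definition}

For these plants $|x-x'|^2$ is a $\delta$--ISS Lyapunov function, the hypotheses of the main theorem of \cite{BPD12} hold, and
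\begin{equation}\label{iss}
|\xi_{xud}(t)-\xi_{x'u'd'}(t)|\leq e^{-\lambda t}|x-x'|+C\big(|u-u'|+\Vert d-d'\Vert_\infty\big).
\end{equation}
In the affine case $f_k(x,u)=(f(x,u,r\mathbf e_k)-f(x,u,0))/r$ for $k\geq1$. Hence the derivatives of $f_0,\dots,f_l$ of orders $1,\dots,s$ are bounded by $C$.

\subsection{Transition systems and approximate equivalence notions}
All transition systems below have the form $T=(Q,A\times B,\longrightarrow)$. Here $Q\subseteq X$ is the set of states, each state being its own output, $A$ is the set of control labels and $B$ is the set of disturbance labels. Given a disturbance space $\cD$, the sampled plant $T_\tau(\Sigma)$ has states $X$, labels $U\times\cD$ and transitions $x\xrightarrow{(u,d)}\xi_{xud}(\tau)$.

\begin{definition}[\cite{PT09}]\label{def:bis}
Two systems $T_1$ and $T_2$ are \emph{alternating $\eps$--approximately bisimilar} if there is a relation $\mathcal R\subseteq Q_1\times Q_2$, projecting onto both factors, such that every $(q_1,q_2)\in\mathcal R$ satisfies:
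\begin{itemize}
\item[(i)] $|q_1-q_2|\leq\eps$;
\item[(ii)] $\forall a_1\,\exists a_2\,\forall b_2\,\exists b_1$ there are transitions $q_i\xrightarrow{(a_i,b_i)}q_i'$, $i=1,2$, with $(q_1',q_2')\in\mathcal R$;
\item[(iii)] the same holds with the quantifiers $\forall a_2\,\exists a_1\,\forall b_1\,\exists b_2$.
\end{itemize}
\end{definition}

\section{Signature approximation of the disturbance space}\label{sec3}

We approximate disturbances through their effect on the sampled state. The name of the following notion is borrowed from invariance entropy \cite{CK09}.

\begin{definition}
Let $\cP$ be a class of plants and $\cD$ a disturbance space. A finite set $B\subseteq\cD$ is \emph{$\eta$--spanning} for $(\cP,\cD)$ if for all $\Sigma\in\cP$, $x\in X$, $u\in U$ and $d\in\cD$ there is $b\in B$ with $|\xi_{xud}(\tau)-\xi_{xub}(\tau)|\leq\eta$.
\end{definition}

Three cases are treated together, each with its own \emph{order} $p$:
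\[
\begin{array}{lll}
\text{Case 1:} & (\cP,\cD)=(\cP_s,\Dlip), & p=s;\\
\text{Case 2:} & (\cP,\cD)=(\Paff_s,\Dmeas), & p=s;\\
\text{Case 3:} & (\cP,\cD)=(\Paff_s,\Dlip), & p=s+1.
\end{array}
\]
Fix $u\in U$ and drop it from the notation. In each case the plant can be written as
\begin{equation}\label{cde}
dz=\sum_{k=0}^l V_k(z)\,d\omega^k,
\end{equation}
driven by a Lipschitz path $\omega=\gamma_d$ in $\R^{1+l}$.
\begin{itemize}
\item In Cases 1 and 3 take $z=(x,y)$, $V_0=(f(x,y),0)$, $V_k=(0,\mathbf e_k)$ for $k\geq 1$, $\gamma_d(t)=(t,d(t)-d(0))$ and $z(0)=(x,d(0))$.
\item In Case 2 take $z=x$, $V_k=f_k$ and $\gamma_d(t)=(t,\int_0^td)$.
\end{itemize}
We shall also drive (\ref{cde}) by other Lipschitz paths, whose component $\omega^0$ need not increase. We write $\Phi_\omega(z)$ for the endpoint of the solution starting at $z$, and $\omega*\omega'$ for $\omega$ followed by $\omega'$.

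Consider the algebra of real polynomials in noncommuting letters $0,\dots,l$, in which words longer than $p$ are set to zero. Its elements with constant term $1$ form a group $\mathbb G$. The \emph{signature} $S(\omega)\in\mathbb G$ has the coefficient
\[
S_w(\omega)=\int_{\theta_1<\dots<\theta_k}d\omega^{i_1}(\theta_1)\cdots d\omega^{i_k}(\theta_k)
\]
at the word $w=i_1\cdots i_k$. Let $\delta_a$ be the automorphism that multiplies words of length $k$ by $a^k$. We use two standard facts \cite[Chapter 7]{FV10}.
\begin{itemize}
\item[(S1)] $S(\omega*\omega')=S(\omega)S(\omega')$, the reversed path has signature $S(\omega)^{-1}$, and $S(a\omega)=\delta_aS(\omega)$. If $\omega$ has length $\ell$, then $|S_w(\omega)|\leq\ell^{|w|}$.
\item[(S2)] For every $R$ there is $C_R$ such that every signature with coefficients bounded by $R$ is the signature of a Lipschitz path of length at most $C_R$. This is the boundedness of the Carnot--Carath\'eodory norm on bounded sets.
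\end{itemize}

In Cases 1 and 2 the next lemma is the usual Chen--Fliess estimate. In Case 3 it gains one order without an additional derivative.

\begin{lemma}\label{lem:local}
Let $z\in X\times D$ (or $z\in X$ in Case 2). If $\omega$ and $\omega'$ have length at most $\ell\leq1$, then
\[
|\Phi_\omega(z)-\Phi_{\omega'}(z)|\leq C\big(\ell^{p+1}+\Vert S(\omega)-S(\omega')\Vert\big).
\]
\end{lemma}

\begin{proof}
By (P1) the solution $z(t)$ stays in a fixed bounded set, with $y(t)\in D^+$ in Cases 1 and 3. It suffices to write $\Phi_\omega(z)$ as a $C$--Lipschitz function of $S(\omega)$ plus $O(\ell^{p+1})$. Regard the $V_k$ as differential operators and put $G_w=V_{i_1}\cdots V_{i_k}\mathrm{Id}$. Repeated use of the chain rule gives
\begin{equation}\label{taylor}
\Phi_\omega(z)=z+\sum_{1\leq|w|<s}S_w(\omega)G_w(z)+\sum_{|w|=s}R_w,
\end{equation}
where $R_w=\int_{\theta_1<\dots<\theta_s}G_w(z(\theta_1))\,d\omega^{i_1}(\theta_1)\cdots d\omega^{i_s}(\theta_s)$. For $|w|=s$ the function $G_w$ is Lipschitz on bounded sets, so $R_w=S_w(\omega)G_w(z)+O(\ell^{s+1})$. This settles Cases 1 and 2.

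Consider Case 3. If $w$ contains $j$ zeros, then $G_w$ is a polynomial in $y$ whose coefficients involve derivatives of $f_0,\dots,f_l$ of order at most $j-1$; if $j=0$ it is constant. For $w\neq0^s$ of length $s$ we can therefore apply the chain rule twice more, which gives
\[
R_w=S_w(\omega)G_w(z)+\sum_{i=0}^lS_{iw}(\omega)G_{iw}(z)+O(\ell^{s+2}).
\]
For $w=0^s$ write $G=G_w$. Both $G$ and $\partial_yG$ are Lipschitz on bounded sets. Let $\theta(t)$ be the increment of $\omega^0$ up to time $t$, and let $T=S_0(\omega)$ be its final value. Then
\[
R_w=\int G(z(t))\,\frac{(T-\theta(t))^{s-1}}{(s-1)!}\,d\theta(t).
\]
Write $z=(x,y)$ and let $\Psi_\theta$ be the flow of $f(\cdot,y)$. Since $|y(t)-y|\leq\ell$, Gronwall's inequality gives $x(t)=\Psi_{\theta(t)}(x)+O(\ell^2)$. Hence
\[
G(z(t))=G(\Psi_{\theta(t)}(x),y)+\sum_{k=1}^l\partial_{y_k}G(z)\,(y_k(t)-y_k)+O(\ell^2).
\]
Substituting this into the integral we get
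\[
R_w=\int_0^TG(\Psi_\theta(x),y)\frac{(T-\theta)^{s-1}}{(s-1)!}\,d\theta+\sum_{k=1}^l\partial_{y_k}G(z)\,S_{k0^s}(\omega)+O(\ell^{s+2}).
\]
The first term depends on $\omega$ only through $T$, and it is Lipschitz in $T$. This completes the proof.
\end{proof}

We next define a rounding operation in $\mathbb G$. The elements with integer coefficients form a subgroup $\mathbb G_{\mathbb Z}$. Every $g\in\mathbb G$ factors uniquely as $g=[g]\{g\}$, where $[g]\in\mathbb G_{\mathbb Z}$ and all nonconstant coefficients of $\{g\}$ lie in $[0,1)$. Indeed, for a nonempty word $w$, the coefficient $g_w$ equals $[g]_w+\{g\}_w$ plus products of coefficients of shorter words. The two factors are thus determined by induction on $|w|$.

\begin{definition}\label{def:code}
For $d\in\cD$ let $g_j=S(\gamma_d|_{[0,t_j]})$. The \emph{code} of $d$ consists of:
\begin{itemize}
\item[(i)] the lattice points $\Gamma_j=[\delta_{1/h}g_j]$, $j=0,\dots,J$;
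\item[(ii)] the integer parts of the coefficients of $h^{-p}g_J$;
\item[(iii)] in Cases 1 and 3, the integer parts of the components of $h^{-p}d(0)$.
\end{itemize}
\end{definition}

Only the endpoints in (ii) and (iii) are recorded accurately. In between, the code locates the path $\gamma_d$ only to within $O(h)$, and yet it determines the response of the plant to within $O(h^p)$. The counting step below adapts the incremental coding of \cite{KT59}. The use of short paths with prescribed signature comes from rough path theory \cite{FV10}.

\begin{theorem}\label{th:code}
In Cases 1--3 there are at most $e^{CJ}$ codes. If $d$ and $d'$ have the same code, then
\[
|\xi_{xud}(\tau)-\xi_{xud'}(\tau)|\leq Ch^p\qquad\text{for all }\Sigma\in\cP,\ x\in X,\ u\in U.
\]
Consequently, one signal per code forms a $Ch^p$--spanning set with at most $e^{CJ}$ elements.
\end{theorem}

\begin{proof}
Let $\alpha_j=\gamma_d|_{[t_j,t_{j+1}]}$, a path of length $O(h)$, and let $\varphi_j=\{\delta_{1/h}g_j\}$. From $g_{j+1}=g_jS(\alpha_j)$ we get
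\[
\Gamma_j^{-1}\Gamma_{j+1}=\varphi_j\,\big(\delta_{1/h}S(\alpha_j)\big)\,\varphi_{j+1}^{-1}.
\]
The left side has integer coefficients and the right side has bounded coefficients. So there are at most $C$ possibilities for $\Gamma_{j+1}$ given $\Gamma_j$, and $\Gamma_0=1$. Parts (ii) and (iii) of the code take at most $J^C$ values. This proves the first assertion.

Now let $d'$ have the same code as $d$, and mark its objects with a prime. By (S1), $g_j^{-1}g_j'$ is a signature. Since $\Gamma_j=\Gamma_j'$, the element $\delta_{1/h}(g_j^{-1}g_j')=\varphi_j^{-1}\varphi_j'$ has bounded coefficients. By (S2) and scaling there is a path $\omega_j$ of length $O(h)$ with
\[
S(\omega_j)=g_j^{-1}g_j'.
\]
We take $\omega_0$ constant. The two paths $\alpha_j*\omega_{j+1}$ and $\omega_j*\alpha_j'$ have length $O(h)$ and the same signature, namely $g_j^{-1}g_{j+1}'$.

Let $z_j$ and $z_j'$ be the states of (\ref{cde}) at time $t_j$ under $d$ and $d'$. Put $\hat z_j=\Phi_{\omega_j}(z_j)$. Lemma \ref{lem:local} gives
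\[
\hat z_{j+1}=\Phi_{\alpha_j*\omega_{j+1}}(z_j)=\Phi_{\omega_j*\alpha_j'}(z_j)+O(h^{p+1})=\Phi_{\alpha_j'}(\hat z_j)+O(h^{p+1}).
\]
On the other hand $z_{j+1}'=\Phi_{\alpha_j'}(z_j')$. Both solutions driven by $\alpha_j'$ stay in $\R^n\times D^+$ (in $\R^n$ in Case 2), where the $V_k$ are $C$--Lipschitz. Therefore
\[
|\hat z_{j+1}-z_{j+1}'|\leq e^{Ch}|\hat z_j-z_j'|+Ch^{p+1}.
\]
Part (iii) of the code gives $|\hat z_0-z_0'|\leq Ch^p$, and so $|\hat z_J-z_J'|\leq Ch^p$. By part (ii), the element $S(\omega_J)-1=g_J^{-1}(g_J'-g_J)$ has coefficients $O(h^p)$. Applying Lemma \ref{lem:local} to $\omega_J$ and a constant path, we get $|\hat z_J-z_J|\leq Ch^p$. Hence $|z_J-z_J'|\leq Ch^p$.
\end{proof}

For Lipschitz disturbances the representatives can be taken to be splines, and they can be found without listing all splines.

\begin{proposition}\label{prop:alg}
In Cases 1 and 3, suppose that $\tau$ and $\kappa$ are rational and that $D$ is a rational polytope. Then a $Ch^p$--spanning set of at most $e^{CJ}$ piecewise--linear signals can be computed in time $e^{CJ}$.
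\end{proposition}

\begin{proof}
Put $P=J^p$ and $\mu=\kappa\tau/P^2$. Let $\mathcal Z$ consist of the signals in $\Dlip$ that are linear on each of $P$ equal subintervals and have knot values in $\mu\mathbb Z^l$. Following the scheme of \cite{BPD12}, given $d\in\Dlip$ we round the knot values of $(1-1/P)d$ to the nearest points of $\mu\mathbb Z^l$. The increments are then at most $(1-1/P)\kappa\tau/P+\mu=\kappa\tau/P$. The values lie in $D$, because $\mu/2\leq r/P$. Thus $\mathcal Z$ is $O(h^p)$--dense in $\Dlip$. By (\ref{iss}) and Theorem \ref{th:code}, it is enough to find one spline for each code occurring in $\mathcal Z$.

Build the splines from left to right. At each knot, keep only one partial spline for each combination of initial value, current value, current signature and lattice points $\Gamma_j$ produced so far. By (S1), partial splines that agree in these quantities have the same admissible continuations, leading to the same codes. The values and the signature coefficients are bounded rationals with a common denominator of size $J^{O(1)}$. So at most $J^{C}e^{CJ}$ partial splines are kept at each of the $P$ stages, and each has at most $(2P+1)^l$ one--step extensions.
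\end{proof}

When the plant is not affine and the disturbance is only measurable, there is no finite--dimensional driving path. In that case we use sparse tensor products \cite{Smo63} and the classical chattering argument.

\begin{proposition}\label{prop:meas}
The pair $(\cP_s,\Dmeas)$ has:
\begin{itemize}
\item[(a)] a $Ch^s$--spanning set $B$ with $\log\#B\leq J^{l+1}(\log J)^C$;
\item[(b)] a $Ch$--spanning set $B$ with $\log\#B\leq CJ\log J$.
\end{itemize}
\end{proposition}

\begin{proof}
(a) Let $W_y$ be the differential operator in $x$ given by $f(\cdot,u,y)$, and put $F_k(x;y_1,\dots,y_k)=W_{y_1}\cdots W_{y_k}\mathrm{Id}(x)$. Starting from $x\in X$ at time $t_j$, the state at time $t_{j+1}$ is
\begin{equation}\label{chron}
x+\sum_{k=1}^s\int_{t_j<\theta_1<\dots<\theta_k<t_{j+1}}F_k(x;d(\theta_1),\dots,d(\theta_k))\,d\theta+O(h^{s+1}).
\end{equation}
Each component of $F_k(x;\cdot)$ is a sum of at most $C$ products $\phi_1(y_1)\cdots\phi_k(y_k)$. Every factor is an $x$--derivative of order at most $k-1$ of a component of $f$. Hence its derivatives on $D$ are bounded up to order $s_k=s-k+1\geq1$.

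For such a factor $\phi$ and $i\geq0$, define $\Pi_i\phi$ on each half--open dyadic cube of side $2^{-i}$ meeting $D$ as a Taylor polynomial of degree $s_k-1$, centered at a point of $D$ in the cube. Put $\Delta_i=\Pi_i-\Pi_{i-1}$, with $\Pi_{-1}=0$. On $D$ we have $\phi=\sum_i\Delta_i\phi$ and $|\Delta_i\phi|\leq C2^{-is_k}$. Let $I\geq 2$ be the least integer beyond which $I^s2^{-I}\leq h$, so that $2^I\leq CJ(\log J)^s$. Expand each product and discard the terms $\Delta_{i_1}\phi_1\cdots\Delta_{i_k}\phi_k$ with $i_1+\dots+i_k>I$. The error is at most $CI^{k-1}2^{-Is_k}\leq Ch^{s_k}$.

What remains is a linear combination, with coefficients $O(1)$, of the functions in a plant--independent set $\mathcal M_k$. Its elements are products of $k$ monomials of degree less than $s$, restricted to dyadic cubes whose levels sum to at most $I$. We have
\[
\#\mathcal M_k\leq CI^k2^{Il}\leq J^l(\log J)^C.
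\]

For each step, each $k\leq s$ and each $M\in\mathcal M_k$, record the integral of $M(d(\theta_1),\dots,d(\theta_k))$ over the simplex in (\ref{chron}), to precision $h^{s+l+2}$. The logarithm of the number of possible records is at most $J^{l+1}(\log J)^C$. For two signals with the same record, the $k$th terms of (\ref{chron}) differ by $O(h^kh^{s_k}+J^{l+1}h^{s+l+2})=O(h^{s+1})$, for every $x\in X$. By (P2) and (P3) these one--step errors add up to $O(h^s)$. Take one signal per record.

(b) Fix an $h$--dense subset of $D$ with $O(J^l)$ points. Let $B$ consist of the signals that on each step take at most $n+1$ successive values from this subset, switching at multiples of $h/J$. Then $\log\#B\leq CJ\log J$. Given $\Sigma$, $x$, $u$ and $d$, put $x_j=\xi_{xud}(t_j)$. By Carath\'eodory's theorem, the mean of $f(x_j,u,d(t))$ over $[t_j,t_{j+1}]$ is a convex combination of $n+1$ values of $f(x_j,u,\cdot)$ on $D$. Rounding the points and the weights gives $b\in B$ whose corresponding means differ by $O(h)$. The one--step errors from $x_j$ are then $O(h^2)$, and by (P2) they add up to $O(h)$.
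\end{proof}

\section{Plants that require large alphabets}\label{sec4}

Let $\cP^0$ denote the set of plants in $\cP$ whose vector field does not depend on $u$. We prove the lower bounds for this smaller class. The framework is the familiar one of bump functions with random signs.

\begin{lemma}\label{lem:count}
Let $\Sigma_\sigma$, $\sigma\in\{\pm1\}^K$, be plants in $\cP^0$, and let $x^0\in X$. Denote by $Y_\sigma(d)$ the second component of the state reached by $\Sigma_\sigma$ at time $\tau$, from $x^0$ under $d$. Suppose that there are $\Delta,c_1,C_1>0$, signals $d^\sigma\in\cD$ and functions $\mu_1,\dots,\mu_K:\cD\to[-C_1/K,C_1/K]$ such that
\[
Y_\sigma(d)\leq\Delta\sum_{i=1}^K\sigma_i\mu_i(d),\qquad Y_\sigma(d^\sigma)\geq2c_1\Delta
\]
for all $\sigma$ and all $d\in\cD$. Then every $c_1\Delta$--spanning set $B$ for $(\cP^0,\cD)$ satisfies $\log\#B\geq c_1^2K/(2C_1^2)$.
\end{lemma}

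\begin{proof}
For each $\sigma$ there must be $b\in B$ with $Y_\sigma(b)\geq c_1\Delta$, and hence with $\sum_i\sigma_i\mu_i(b)\geq c_1$. By Hoeffding's inequality \cite{Hoe63}, a given $b$ satisfies the last inequality for at most a fraction $\exp(-c_1^2K/(2C_1^2))$ of the sign vectors.
\end{proof}

Put $\nu=(\lambda+L)/2$. All our plants have the form
\begin{equation}\label{template}
\dot x=-\nu x+g(x,d),\qquad g\in C^\infty,\quad g(0,0)=0.
\end{equation}
Such a plant lies in $\cP_s$ whenever $g$ and its derivatives up to order $s$ are bounded on $\R^n\times D^+$ by a small enough constant $c_0$. Properties (P1) and (P2) follow from $\lambda<\nu<L$. Property (P3) holds because $g/\nu$ takes values in the convex set $X$, so that $x(t)$ is an average of points of $X$.

The first component of $g$ will be zero and $x_1(0)=r$. Then $x_1$ is a clock: $\vartheta(x_1(t))=t$, where $\vartheta(x_1)=\nu^{-1}\log(r/x_1)$. Fix a smooth function $\chi$ with compact support in $\{x_1>0\}$ that equals $1$ on $\{x\in X\mid x_1\geq re^{-\nu\tau}\}$. Along the trajectories considered below, $\chi=1$. Finally put $E(t)=e^{-\nu(\tau-t)}$.

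\begin{proposition}\label{prop:low1}
Let $n\geq2$. In Cases 1--3, every $ch^p$--spanning set for $(\cP^0,\cD)$ has at least $e^{cJ}$ elements.
\end{proposition}

\begin{proof}
Choose a nonzero smooth function $\zeta$, with compact support in $(0,1)$, such that $\int\zeta=0$, $|\zeta|\leq r$ and $|\zeta'|\leq\kappa$. Put $\zeta_j(t)=\zeta(t/h-j)$ for $j=0,\dots,J-1$. Let $\psi(y)=\tanh(y/h)$ in Case 1, and $\psi(y)=y$ in Cases 2 and 3. In (\ref{template}) take
\[
g(x,y)=a\,h^s\chi(x)\sum_j\sigma_j\,\zeta_j(\vartheta(x_1))\,\psi(y_1)\,\mathbf e_2 .
\]
The $\zeta_j$ have disjoint supports, so the derivatives of $g$ up to order $s$ are $O(a)$. For a small constant $a$ the plant therefore lies in $\cP^0$. From $x^0=r\mathbf e_1$ we have
\[
Y_\sigma(d)=ah^s\sum_j\sigma_jm_j(d),\qquad m_j(d)=\int_0^\tau E(t)\zeta_j(t)\psi(d_1(t))\,dt .
\]
Put $d^\sigma=\sum_j\sigma_j\zeta_j\mathbf e_1$ in Case 2, and $d^\sigma=h\sum_j\sigma_j\zeta_j\mathbf e_1$ in Cases 1 and 3. These signals lie in $\cD$.

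In Cases 1 and 2 we have $|m_j(d)|\leq Ch$ for all $d\in\cD$. Moreover $\sigma_jm_j(d^\sigma)$ equals $\int E\zeta_j\tanh\zeta_j$ or $\int E\zeta_j^2$, respectively, and is at least $ch$. In Case 3 the function $Ed_1$ is $C$--Lipschitz and $\zeta_j$ has zero mean, so $|m_j(d)|\leq Ch^2$. Also $\sigma_jm_j(d^\sigma)=h\int E\zeta_j^2\geq ch^2$. In all three cases Lemma \ref{lem:count} applies with $K=J$, $\Delta=ah^p$ and $\mu_j=h^{s-p}m_j$.
\end{proof}

A $C^s$ plant can hide one sign of size $J^{-s}$ in each of $J^{l+1}$ cells of $[0,\tau]\times D$. By itself this does not force a larger alphabet, because a signal may stay in one favourable cell during each time step. We have to make it visit almost all cells. A rapidly moving reference written into the vector field would violate (P1). Instead we let the disturbance drive $l$ oscillators and penalize its departure from rotation at prescribed speeds. The high frequencies then enter the vector field only through small gains.

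\begin{proposition}\label{prop:low2}
Let $s\geq2l+2$ and $n\geq2l+2$. Every $cJ^{-s}$--spanning set for $(\cP_s^0,\Dmeas)$ has at least $\exp(cJ^{l+1})$ elements.
\end{proposition}

\begin{proof}
\emph{The plants.} Put $h_k=\tau J^{-k}$ for $k=1,\dots,l+1$. A \emph{$k$--window} is an interval $[ih_k,(i+1)h_k)$ contained in $[0,\tau)$, with $i$ an integer. For $k=1,\dots,l$ put
\[
\Omega_k=\frac{2\pi}{h_k},\qquad\beta_k=\frac{a}{\nu+\ii\Omega_k},\qquad v_k(y)=e^{2\pi\ii y_k/r},\qquad z_k=x_{2k+1}+\ii x_{2k+2}.
\]
Choose a smooth $\phi:\R\to[0,1]$, with compact support in $(0,1)$, that equals $1$ on a set of measure at least $1-1/(2l+2)$. For each of the $K=J^{l+1}$ indices $\bj=(j_0,\dots,j_l)\in\{0,\dots,J-1\}^{l+1}$ define
\[
\phi_\bj(t,y)=\phi\Big(\frac{Jt}{\tau}-j_0\Big)\prod_{k=1}^l\phi\Big(\frac{Jy_k}{r}-j_k\Big),\qquad\psi_\bj(t,y)=\phi_\bj(t,y)-\phi_\bj(t,y+r\mathbf e_1).
\]
The $\psi_\bj$ have disjoint supports and satisfy $|\psi_\bj|\leq1$. The plant $\Sigma_\sigma$ is
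\begin{align*}
\dot z_k&=-\nu z_k+a\chi(x)v_k(d),\qquad k=1,\dots,l,\\
\dot x_2&=-\nu x_2+a\chi(x)\Big(a'J^{-s}\sum_\bj\sigma_\bj\psi_\bj(\vartheta(x_1),d)-\sum_{k=1}^l|z_k-\beta_kv_k(d)|^2\Big),
\end{align*}
with $\dot x_i=-\nu x_i$ for the remaining coordinates. For $a,a'\in(0,1]$, the function $g$ in (\ref{template}) and its derivatives up to order $s$ are $O(a)$, uniformly in $J$, $\sigma$ and $a'$. Fix $a$ so that $\Sigma_\sigma\in\cP_s^0$. The constant $a'$ is chosen below.

Let $x^0$ have $x_1=r$, $z_k=\beta_k$, and all other coordinates zero. It lies in $X$ for large $J$. For a signal $d$ write $v_k(t)=v_k(d(t))$ and $\rho_k(t)=z_k(t)/\beta_k-v_k(t)$. These functions do not depend on $\sigma$. With $\Delta=aa'J^{-s}$ we have
\begin{equation}\label{payoff}
Y_\sigma(d)=\Delta\int_0^\tau E\sum_\bj\sigma_\bj\psi_\bj(t,d(t))\,dt-a\sum_k|\beta_k|^2\int_0^\tau E|\rho_k|^2\,dt.
\end{equation}
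The equation for $z_k$ can be rewritten as
\begin{equation}\label{rot}
\frac{d}{dt}\Big((v_k+\rho_k)e^{-\ii\Omega_kt}\Big)=-(\nu+\ii\Omega_k)\,\rho_k\,e^{-\ii\Omega_kt}.
\end{equation}

\emph{A signal with large response.} Let $\bar d_k(t)=r\operatorname{frac}(t/h_k)$, where $\operatorname{frac}$ denotes the fractional part. Let $\bj(t)$ list the first $l+1$ digits of $t/\tau$ in base $J$. Define $d^\sigma(t)=\bar d(t)$ if $\sigma_{\bj(t)}=1$, and $d^\sigma(t)=\bar d(t)-r\mathbf e_1$ otherwise. For this signal $v_k(t)=e^{\ii\Omega_kt}$. Hence $z_k(t)=\beta_ke^{\ii\Omega_kt}$ and $\rho_k=0$. Moreover
\[
\sum_\bj\sigma_\bj\psi_\bj(t,d^\sigma(t))=\phi_{\bj(t)}(t,\bar d(t))=\prod_{k=1}^{l+1}\phi\big(\operatorname{frac}(t/h_k)\big).
\]
This product is nonnegative, and by a union bound it equals $1$ on at least half of $[0,\tau]$. Thus $Y_\sigma(d^\sigma)\geq\Delta e^{-\nu\tau}\tau/2$.

\emph{Discarding bad times.} Now let $d\in\Dmeas$ be arbitrary. Call $t$ \emph{good} if, for every $k\leq l$, both $|\rho_k(t)|^2$ and the mean of $|\rho_k|^2$ over the $k$--window containing $t$ are at most $J^{-2}$. By Markov's inequality, the other times have measure at most $2J^2\sum_k\int|\rho_k|^2$. Since $s\geq2l+2$, their contribution to the first term of (\ref{payoff}) is at most
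\[
2aa'J^{-2l}\sum_k\int_0^\tau|\rho_k|^2\,dt.
\]
We have $|\beta_k|^2\geq ca^2J^{-2l}$. So for a small constant $a'$ this contribution is absorbed by the second term of (\ref{payoff}). Therefore
\[
Y_\sigma(d)\leq\Delta\sum_\bj\sigma_\bj\mu_\bj(d),\qquad\mu_\bj(d)=\int_{t\text{ good}}E(t)\,\psi_\bj(t,d(t))\,dt .
\]

\emph{Good times are spread over the cells.} Fix $\bj$, and let $G$ be the set of good times at which $\psi_\bj(t,d(t))\neq0$. This set lies in a single $1$--window. Suppose that $t,t'\in G$ lie in the same $k$--window, with $k\leq l$. The location of the support of $\psi_\bj$ gives $|v_k(t)-v_k(t')|\leq2\pi/J$. By (\ref{rot}), goodness and the Cauchy--Schwarz inequality,
\[
\big|v_k(t)e^{-\ii\Omega_kt}-v_k(t')e^{-\ii\Omega_kt'}\big|\leq\frac2J+|\nu+\ii\Omega_k|\frac{h_k}{J}\leq\frac CJ .
\]
Since $|v_k|=1$, it follows that $|e^{\ii\Omega_kt}-e^{\ii\Omega_kt'}|\leq C/J$. In other words, $t-t'$ is within $Ch_{k+1}$ of $0$ or $\pm h_k$. Hence, inside each $k$--window, $G$ meets at most $C$ of the $(k+1)$--windows. Applying this for $k=1,\dots,l$ shows that $G$ has measure at most $Ch_{l+1}$. Thus $|\mu_\bj(d)|\leq C/K$, and Lemma \ref{lem:count} gives the result.
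\end{proof}

\section{Alternating approximately bisimilar symbolic models}\label{sec5}

The model of \cite{BPD12} has finitely many points of $X$ as states, and it obtains each transition by simulating a letter and rounding the result. We keep these two features and leave everything else free.

\begin{definition}\label{def:univ}
A finite set $B\subseteq\cD$ is an \emph{$\eps$--universal alphabet} for $(\cP,\cD)$ if every $\Sigma\in\cP$ has a model $T=(Q,A\times B,\longrightarrow)$, with $Q\subseteq X$ and $A\subseteq U$ finite and nonempty, such that:
\begin{itemize}
\item[(i)] $q\xrightarrow{(u,b)}q'$ implies $|\xi_{qub}(\tau)-q'|\leq\eps$;
\item[(ii)] $T_\tau(\Sigma)$ and $T$ are alternating $\eps$--approximately bisimilar.
\end{itemize}
The least cardinality of such an alphabet is denoted by $N(\eps;\cP,\cD)$.
\end{definition}

The states, the control labels, the transitions and the bisimulation relation may all depend on the plant. Only $B$ may not.

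\begin{theorem}\label{th:main}
Let $n\geq2$. There are constants $c,C>0$, depending only on the data, such that the following hold for all sufficiently small $\eps$.
\begin{itemize}
\item[(a)] For every $s\geq1$,
\begin{align*}
c\,\eps^{-1/s}&\leq\log N(\eps;\cP_s,\Dlip)\leq C\eps^{-1/s},\\
c\,\eps^{-1/s}&\leq\log N(\eps;\Paff_s,\Dmeas)\leq C\eps^{-1/s},\\
c\,\eps^{-1/(s+1)}&\leq\log N(\eps;\Paff_s,\Dlip)\leq C\eps^{-1/(s+1)}.
\end{align*}
Suppose that $\tau,\kappa$ are rational and $D$ is a rational polytope. Then the two upper bounds for $\Dlip$ are attained by alphabets of piecewise--linear signals, computable in time $\exp(C\eps^{-1/s})$ and $\exp(C\eps^{-1/(s+1)})$, respectively.
\item[(b)] If $s\geq2l+2$ and $n\geq2l+2$, then
\[
c\,\eps^{-(l+1)/s}\leq\log N(\eps;\cP_s,\Dmeas)\leq\eps^{-(l+1)/s}\big(\log(1/\eps)\big)^C.
\]
\item[(c)] For $s=1$ we have $c\,\eps^{-1}\leq\log N(\eps;\cP_1,\Dmeas)\leq C\eps^{-1}\log(1/\eps)$.
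\end{itemize}
\end{theorem}

The proof uses a link between universal alphabets and spanning sets. Its first half is the standard bisimulation argument of \cite{PT09,BPD12}.

\begin{lemma}\label{lem:link}
Let $\cP\subseteq\cP_s$. Every $c\eps$--spanning set for $(\cP,\cD)$ is $\eps$--universal. Every $\eps$--universal alphabet for $(\cP,\cD)$ is $3\eps$--spanning for $(\cP^0,\cD)$.
\end{lemma}

\begin{proof}
Let $B$ be $\eta$--spanning, with $\eta\leq\eps$. Take finite $\eta$--dense sets $Q\subseteq X$ and $A\subseteq U$. Let $q\xrightarrow{(u,b)}q'$ whenever $|\xi_{qub}(\tau)-q'|\leq\eta$; such a $q'$ always exists by (P3). Relate $x\in X$ and $q\in Q$ when $|x-q|\leq\eps$. This relation projects onto both factors.

For condition (ii) of Definition \ref{def:bis}, answer $u\in U$ with a nearest point of $A$, and answer $b\in B$ with $d=b$. For condition (iii), answer $u\in A$ with itself, and answer $d\in\cD$ with the letter provided by the spanning property at $(x,u)$. In both cases (\ref{iss}) shows that the successors are within $e^{-\lambda\tau}\eps+C\eta$ of each other. This is at most $\eps$ when $\eta\leq c\eps$.

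Conversely, let $B$ be $\eps$--universal, and take $\Sigma\in\cP^0$, $x\in X$ and $d\in\cD$. We omit the control, which has no effect. Choose a state $q$ of the model related to $x$. Condition (iii) of Definition \ref{def:bis} provides $b\in B$ and a successor $q'$ of $q$ under $b$ with $|\xi_{xd}(\tau)-q'|\leq\eps$. Definition \ref{def:univ}(i) gives $|q'-\xi_{qb}(\tau)|\leq\eps$, and (\ref{iss}) gives $|\xi_{qb}(\tau)-\xi_{xb}(\tau)|\leq\eps$. The triangle inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
We use Lemma \ref{lem:link} throughout. For (a), apply Theorem \ref{th:code} and Proposition \ref{prop:alg} with $J=\lceil C\eps^{-1/p}\rceil$, and Proposition \ref{prop:low1} with $J=\lfloor c\eps^{-1/p}\rfloor$. For (b), apply Propositions \ref{prop:meas}(a) and \ref{prop:low2} in the same way, with $J$ of order $\eps^{-1/s}$. In (c) the upper bound follows from Proposition \ref{prop:meas}(b) with $J$ of order $1/\eps$. The lower bound follows from (a), because $\Paff_1\subseteq\cP_1$.
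\end{proof}

\begin{remark}\label{rem:splines}
Applied with the Lyapunov function $|x-x'|^2$, the main theorem of \cite{BPD12} requires a spline error bound $\theta$ of order $\eps$. That bound forces a knot spacing $h\leq\theta/\kappa$ and an amplitude step $O(\theta h)$. Each knot value then has at least $c/\theta$ admissible successors. With the best permitted parameters, the spline alphabet therefore has log--cardinality of order $\eps^{-1}\log(1/\eps)$.

By Theorem \ref{th:main}(a), for $s=1$ the logarithm can be removed, as the entropy bound of \cite{KT59} already suggests, and nothing more can be gained. For $s\geq2$ the power of $\eps$ drops. By (c), an alphabet of the same log--order as the spline alphabet already handles all measurable disturbances. The Lipschitz assumption thus saves at most a logarithm in the exponent when $s=1$. Under the hypotheses of (b), it divides the power of $1/\eps$ by $l+1$.
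\end{remark}

\begin{remark}
The lower bounds rely on the alphabet being chosen before the plant. For a known plant polynomially many signals suffice: keep one signal for each feasible triple of grid state, grid control and grid successor. Finding these signals is the reachability computation that underlies \cite{PT09} and that \cite{BPD12} set out to avoid. Theorem \ref{th:main} measures the cost of avoiding it by means of a fixed alphabet.
\end{remark}

\section{Conclusion}\label{sec6}

We have determined, up to constant factors, the log--cardinality of the smallest plant--independent disturbance alphabet for contracting $C^s$ plants of dimension at least two. This covers Lipschitz disturbances, and also measurable disturbances that enter affinely. For general plants with measurable disturbances we have determined it up to logarithmic factors when $s=1$ and when $s,n\geq2l+2$. The remaining range is not settled here. For $2\leq s<2l+2$ and $n\geq2l+2$, Propositions \ref{prop:meas} and \ref{prop:low2} together with the inclusion $\cP_{2l+2}\subseteq\cP_s$ place the power of $1/\eps$ between $1/2$ and $\min\{1,(l+1)/s\}$. All bounds are asymptotic in $\eps$, and we have not optimized their dependence on $s$ or on the dimensions.

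\begin{thebibliography}{LTSM26}

\bibitem[Ang02]{Ang02} D. Angeli. A Lyapunov approach to incremental stability properties. \emph{IEEE Trans. Automat. Control}, 47(3):410--421, 2002.

\bibitem[BPD12]{BPD12} A. Borri, G. Pola, and M. D. Di Benedetto. Symbolic models for nonlinear control systems affected by disturbances. arXiv:1201.5614, 2012.

\bibitem[CK09]{CK09} F. Colonius and C. Kawan. Invariance entropy for control systems. \emph{SIAM J. Control Optim.}, 48(3):1701--1721, 2009.

\bibitem[DG25]{DG25} G. Delimpaltadakis and G. Gleizer. An information theory of finite abstractions and their fundamental scalability limits. arXiv:2512.03977, 2025.

\bibitem[DH26]{DH26} S. A. Deshpande and J. P. How. Dispersive forward tree search for optimal control: coverage, complexity, and computation. arXiv:2608.26314, 2026.

\bibitem[FPL26]{FPL26} E. Ferrucci, O. Perr\'ee, and T. Lyons. Concise $(\varepsilon,r)$-representations of a path. arXiv:2607.26281, 2026.

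\bibitem[FV10]{FV10} P. K. Friz and N. B. Victoir. \emph{Multidimensional Stochastic Processes as Rough Paths}. Cambridge University Press, 2010.

\bibitem[GGB$^+$23]{GGB23} S. Z. Gonzalez, L. Geretti, D. Bresolin, T. Villa, and P. Collins. A higher order method for input-affine uncertain systems. \emph{Nonlinear Anal. Hybrid Syst.}, 47:101266, 2023.

\bibitem[GK01]{GK01} L. Gr\"une and P. E. Kloeden. Higher order numerical schemes for affinely controlled nonlinear systems. \emph{Numer. Math.}, 89:669--690, 2001.

\bibitem[GP07]{GP07} A. Girard and G. J. Pappas. Approximation metrics for discrete and continuous systems. \emph{IEEE Trans. Automat. Control}, 52(5):782--798, 2007.

\bibitem[Hoe63]{Hoe63} W. Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.}, 58:13--30, 1963.

\bibitem[KT59]{KT59} A. N. Kolmogorov and V. M. Tikhomirov. $\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces. \emph{Uspekhi Mat. Nauk}, 14(2):3--86, 1959.

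\bibitem[LTSM26]{LTSM26} J. Liu, I. Tabbara, H. Sibai, and E. Mallada. On the limits of sampling-based reachability: geometry, dynamics, and sample complexity. arXiv:2607.18606, 2026.

\bibitem[LV04]{LV04} T. Lyons and N. Victoir. Cubature on Wiener space. \emph{Proc. R. Soc. Lond. A}, 460:169--198, 2004.

\bibitem[PGT08]{PGT08} G. Pola, A. Girard, and P. Tabuada. Approximately bisimilar symbolic models for nonlinear control systems. \emph{Automatica}, 44(10):2508--2516, 2008.

\bibitem[PT09]{PT09} G. Pola and P. Tabuada. Symbolic models for nonlinear control systems: alternating approximate bisimulations. \emph{SIAM J. Control Optim.}, 48(2):719--733, 2009.

\bibitem[Smo63]{Smo63} S. A. Smolyak. Quadrature and interpolation formulas for tensor products of certain classes of functions. \emph{Dokl. Akad. Nauk SSSR}, 148:1042--1045, 1963.

\bibitem[Tab09]{Tab09} P. Tabuada. \emph{Verification and Control of Hybrid Systems: A Symbolic Approach}. Springer, 2009.

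\end{thebibliography}

\end{document}
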